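# Can Step Sizes Replace Momentum in Stochastic Optimization? A Tight Sample Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum methods are usually compared with Stochastic Gradient Descent (SGD) at a constant or small step size. This baseline is weak: with exact gradients, well-chosen long steps already achieve the accelerated rate on quadratics. We determine what happens under persistent noise. For strong convexity $\mu$, condition number $\kappa$ and noise variance $\sigma^2$, put $N=\sigma^2/(\mu^2\epsilon)$. We prove that optimally tuned SGD needs
$$\Theta\big(\sqrt\kappa\log(R^2/\epsilon)+\sqrt{\kappa N}+N\big)$$
samples to reduce the squared error on quadratics from $R^2$ to $\epsilon$. Momentum removes the middle term. The lower bound allows step sizes chosen with hindsight. Up to a logarithmic factor, it also allows negative steps and any estimator computed from the trajectory. For heavy ball and Nesterov momentum with parameter at most $\eta$, the middle term is still at least of order $\sqrt{(1-\eta)\kappa N}$. This determines, up to a logarithm, the critical batch size that a given amount of momentum makes possible.

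## 1 Introduction

On a quadratic with condition number $\kappa$, gradient descent with a constant step size needs order $\kappa$ iterations to halve the error. The momentum methods of Polyak (1964) and Nesterov (1983) need order $\sqrt\kappa$. Their noisy versions are Stochastic Heavy Ball (SHB) and Accelerated Stochastic Gradient (ASG). Whether they use fewer samples than SGD has been debated for a long time.

One group of results is negative. Yuan et al. (2016) show that, for small steps, momentum acts as a rescaling of the step size. Kidambi et al. (2018) give a regression instance on which heavy ball gains nothing. Ganesh et al. (2021), the starting point of this paper, study quadratics with persistent noise. They show that SGD, SHB and ASG with constant parameters have the same sample complexity, up to constants and logarithms, once the target error is small enough.

Another group is positive. Accelerated stochastic methods attain the minimax rate (Lan, 2012; Ghadimi and Lan, 2013; Aybat et al., 2019). They tolerate larger batches than conventionally tuned SGD, in theory (Cotter et al., 2011; Pan et al., 2024) and in experiments (Zhang et al., 2019). Recent work refines this picture for least squares (Garg and Dereziński, 2026; Morwani et al., 2026; Wang et al., 2026).

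These positive results do not show that momentum is necessary. Without noise, Chebyshev step sizes achieve the $\sqrt\kappa$ rate on quadratics (Young, 1953), and they can be ordered so that perturbations do not blow up (Lebedev and Finogenov, 1971; Agarwal et al., 2021). Long steps also help beyond quadratics (Altschuler and Parrilo, 2025). Moreover, an SGD trajectory can be improved after the run, by averaging (Polyak and Juditsky, 1992) or extrapolation (Scieur et al., 2017).

**Research Gap:** To decide whether momentum helps, one needs the sample complexity of SGD optimized over all step-size rules and all ways of forming the output. To our knowledge, no lower bound beyond the one valid for every algorithm was known for this quantity on quadratics with additive noise. Appendix A discusses the closest results.

**Key Contribution:** We determine this quantity, up to constants for nonnegative steps with averaging and up to a logarithmic factor in full generality. After $n$ steps, the unavoidable noise term of SGD is
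$$\frac{\sigma^2}{\mu^2n}\Big(1+\frac\kappa n\Big),\qquad\text{compared with}\qquad\frac{\sigma^2}{\mu^2n}\quad\text{for momentum methods}.$$
Theorem 2.1 gives the lower bound and Theorem 2.2 gives a matching schedule. Momentum therefore helps in an intermediate range of accuracies, by a factor of up to $\kappa^{1/4}$ in samples. We also obtain a tight interpolation between the two rates, governed by how long a method may delay the effect of a gradient.

## 2 Main Results

Throughout, $c$ and $C$ denote positive universal constants. A method starts at $x_0=0$, queries points $x_0,\dots,x_{n-1}$, observes
$$g_t=\nabla f(x_t)+\xi_t,$$
and returns a point $\hat x$.

**Assumption 1 (Objective).** $f(x)=\frac12\langle x-x^*,A(x-x^*)\rangle$ on $\mathbb R^d$, where $\|x^*\|\le R$ and $A$ is symmetric with spectrum in $[\mu,L]$. We write $\kappa=L/\mu$ and assume $\kappa\ge4$.

**Assumption 2 (Noise).** $(\xi_t)$ is a martingale difference sequence whose conditional second moments are at most $\sigma^2$, where $\sigma>0$.

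To treat all methods together, call a method *linear* if
$$x_t=-\sum_{s<t}K_{t,s}\,g_s,\qquad \hat x=-\sum_{s<n}a_s\,g_s. \tag{1}$$
The real weights $K_{t,s}$ and $a_s$ may depend on the data.

**Definition 1 (Classes of methods).** A method is *momentum-free* if $x_{t+1}=x_t-\alpha_tg_t$ for real numbers $\alpha_t$. Its output is unrestricted. A linear method has *lag* $m$, for an integer $m\ge1$, if
$$0\le K_{t,s}\le a_s\ \text{ for all } s<t<n,\qquad K_{t,s}\ge a_s/2\ \text{ whenever } t\ge s+m.$$

Thus, in a method of lag $m$, each gradient receives at least half its final weight within $m$ queries. The last iterate of mini-batch SGD has lag $m$ if the steps are nonnegative and all batches have size at most $m$.

The momentum methods are given by $y_{-1}=y_0=0$, $\hat x=y_n$ and
$$x_t=y_t+\beta_t\eta_t(y_t-y_{t-1}),\qquad y_{t+1}=y_t+\eta_t(y_t-y_{t-1})-\alpha_tg_t, \tag{2}$$
with $\alpha_t\ge0$ and $\beta_t\in[0,1]$. SHB is the case $\beta_t=0$, and ASG is the case $\beta_t=1$.

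If $0\le\eta_t\le\eta<1$, then (2) has lag $m=\lceil1/(1-\eta)\rceil$. Indeed, the weight of $g_s$ in $y_t$ is $\sum_{j<t-s}h_j$, where $h_j=\alpha_s\eta_{s+1}\cdots\eta_{s+j}$. Since $h_{j+m}\le h_j/e$, the first $m$ terms carry more than half the total. The weight of $g_s$ in $x_t$ lies between its weights in $y_t$ and $y_{t+1}$.

**Definition 2 (Sample complexity).** The sample complexity of a class is the least $n$ for which some method in the class achieves $\mathbb E\|\hat x-x^*\|^2\le\epsilon$ on all instances satisfying Assumptions 1 and 2, in every dimension.

We express it through
$$D=\sqrt\kappa\,\log\frac{R^2}{\epsilon},\qquad N=\frac{\sigma^2}{\mu^2\epsilon}.$$

| Class | Sample complexity |
|---|---|
| SGD with $\alpha_t\ge0$, last iterate or any weighted average | $\Theta\big(D+\sqrt{\kappa N}+N\big)$ |
| SGD with real $\alpha_t$ and any estimator | $\Omega\big(D+\sqrt{\kappa N}/\log^2(2+\kappa/N)+N\big)$ and $O\big(D+\sqrt{\kappa N}+N\big)$ |
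| Methods of lag $m$ | $\Theta\big(D+\sqrt{\kappa N/m}+N\big)$ |
| All linear methods | $\Theta(D+N)$ |

*Table 1: Sample complexities for $\epsilon\le cR^2$. The last row is classical and is attained by restarted ASG.*

**Theorem 2.1 (Lower bound).** *Fix $n\ge1$ and $\mu,L,R,\sigma$. There is an instance satisfying Assumption 1, with independent $\mathcal N(0,\sigma^2I_d/d)$ noise, for which the following holds with probability at least $0.99$. Simultaneously for all choices of weights in (1),*
$$\|\hat x-x^*\|^2\ \ge\ c\left(R^2e^{-5n/\sqrt\kappa}+\min\Big\{R^2,\ \frac{\sigma^2}{\mu^2n}(1+\Gamma)\Big\}\right). \tag{3}$$
*One may always take $\Gamma=0$. One may also take:*

1. *$\Gamma=(\kappa/n)/\log^4(2+\kappa/n)$, if the method is momentum-free;*
2. *$\Gamma=\kappa/n$, if it is momentum-free, all $\alpha_t\ge0$, and $\hat x$ is a convex combination of $x_0,\dots,x_n$;*
3. *$\Gamma=\kappa/(mn)$, if it has lag $m$.*

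*Furthermore, consider a momentum-free method whose step sizes and output are arbitrary measurable functions of the gradients seen so far and of private randomness. On some rotation of this instance, it satisfies (3) in expectation with the first value of $\Gamma$.*

**Remark 1.** Because (3) holds for all weights at once, they may be chosen with knowledge of $A$, $x^*$ and all future noise. Line searches, Polyak steps, adaptive scalar steps, random schedules and cyclic schedules are all covered. The last assertion shows that no post-processing can remove the loss.

**Remark 2.** The new term has a simple source. To converge in a direction of curvature $\mu$, the steps must add up to about $1/\mu$. Stability on the rest of the spectrum forces most of this total onto $O(n^2/\kappa)$ steps. When $n<\kappa$, the flat directions are therefore estimated from only $O(n^2/\kappa)$ of the $n$ samples.

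We next give the upper bounds. The first matches Theorem 2.1. The other two follow from standard arguments and are included for comparison.

**Theorem 2.2 (Upper bounds).** *Let Assumptions 1 and 2 hold and let $\epsilon\le R^2/2$. Each of the following methods, with predetermined parameters, achieves $\mathbb E\|\hat x-x^*\|^2\le\epsilon$ at its last iterate.*

1. *For any integer $m\ge1$, SGD with positive step sizes and batch sizes at most $m$, using $O(D+\sqrt{\kappa N/m}+N)$ samples. For $m=1$ this is plain SGD.*
2. *For any $\eta\in[0,1-\kappa^{-1/2}]$, ASG with constant momentum $\eta$, using $O\big((1-\eta)\kappa\log(\kappa R^2/\epsilon)+N\big)$ samples.*
3. *Restarted ASG, using $O(D+N)$ samples.*

*Parts 2 and 3 hold for every $L$-smooth, $\mu$-strongly convex function.*

**Corollary 2.3 (Sample complexity).** *The bounds in Table 1 hold for $\epsilon\le cR^2$.*

**Remark 3.** Compare the first and last rows. Momentum gains an unbounded factor exactly when
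$$\log^2(R^2/\epsilon)\ll N\ll\kappa.$$
Below this range, long steps are as good as momentum. Above it, the statistical term $N$ dominates for both. For $N=\sqrt\kappa$ and a fixed ratio $R^2/\epsilon$, SGD needs $\Theta(\kappa^{3/4})$ samples and momentum needs $\Theta(\kappa^{1/2})$.

Now let every query average $B$ samples. Fix a sufficiently large constant $C_0$, and call $B$ *efficient* for a class if error $\epsilon$ can be guaranteed with at most $C_0N$ samples in total. The largest efficient $B$ is the critical batch size.

**Corollary 2.4 (Critical batch size).** *Let $\epsilon\le cR^2$. With constants depending only on $C_0$:*

1. *For momentum-free methods with any step-size rule and any estimator, every efficient $B$ is $O(N/\kappa)$.*
2. *For the methods (2) with $0\le\eta_t\le\eta<1$ and any nonnegative steps, every efficient $B$ is $O\big(N/((1-\eta)\kappa)\big)$.*
3. *For ASG with constant $\eta\le1-\kappa^{-1/2}$, every $B\le N/\big((1-\eta)\kappa\log(\kappa R^2/\epsilon)\big)$ is efficient.*

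*All three statements also hold for the class of all $L$-smooth, $\mu$-strongly convex functions.*

**Remark 4.** The separation persists without strong convexity. Let $n\ge4$ and $\sigma\le LR/\sqrt n$, and choose $\mu=(L\sigma^2/(R^2n^2))^{1/3}$. Then $\kappa\ge n$ and $\sigma^2\kappa/(\mu^2n^2)=R^2$. By Theorem 2.1, every momentum-free method has, on some convex quadratic,
$$\mathbb Ef(\hat x)-f(x^*)\ \ge\ \frac{c\,(L\sigma^2R^4)^{1/3}}{n^{2/3}\log^4(2+\kappa/n)}.$$
For $\sigma=LRn^{-3/2}$ this is $LR^2n^{-5/3}$ up to logarithms. The method of Lan (2012) achieves $O(LR^2/n^2+\sigma R/\sqrt n)=O(LR^2n^{-2})$.

## 3 Proof Outline

This section states the main lemmas and explains how they fit together. Appendices B–D contain the proofs.

### 3.1 Proof Outline for Theorem 2.1

Dividing all gradients by $L$, we may assume $L=1$ and $\mu=1/\kappa$. Given the weights in (1), define polynomials in $\lambda$ by backward recursion:
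$$w_s=a_s-\lambda\sum_{s<t<n}K_{t,s}w_t,\qquad p=1-\lambda\sum_{s<n}w_s. \tag{4}$$
They have degree at most $n$. For a probability measure $\nu$ on $[\mu,1]$, define the *bias* and the *variance* by
$$\mathcal B=\int p^2\,d\nu,\qquad\mathcal V=\sum_{s<n}\int w_s^2\,d\nu.$$

**Lemma 1.** *For every $\nu$ there is an instance with independent $\mathcal N(0,\sigma^2I_d/d)$ noise such that, with probability at least $0.99$, all choices of weights satisfy $\|\hat x-x^*\|^2\ge\frac12(R^2\mathcal B+\sigma^2\mathcal V)$.*

Let $\omega_{u,v}$ be the harmonic measure of the interval $[u,v]$ seen from $0$. Appendix D defines it explicitly. We put
$$\Lambda=\frac\kappa n,\qquad J=\lceil2\log_2(2+\Lambda)\rceil,\qquad\nu=\tfrac13\big(\delta_\mu+\omega_{\mu,1}+\omega_{\mu,\min\{1,J^2\mu\}}\big),$$
and we write $Y=\sum_{s<n}|w_s(\mu)|$.

**Lemma 2.** *Always $\mathcal B\ge\frac13e^{-5n/\sqrt\kappa}$. If $\mathcal B\le10^{-6}$, then $n\ge\sqrt\kappa$,*
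$$\frac1{2\mu}\le Y\le\sqrt{3n\mathcal V}, \tag{5}$$
*and*
$$|p(z)|\le e^{10n\sqrt r}\qquad\text{for all } r\ge\mu \text{ and all complex } |z|\le r. \tag{6}$$

For methods with nonnegative weights, every long step increases $p$ on the negative axis. The bound (6) then limits the number of long steps, as described in Remark 2.

**Lemma 3.** *Let $\mathcal B\le10^{-6}$. For a method of lag $m$, we have $\mathcal V\ge c\kappa/(m\mu^2n^2)$. The same bound holds with $m=1$ for the averaged methods in part 2 of Theorem 2.1.*

Arbitrary outputs are harder to handle. The iterates may grow exponentially while the output cancels that growth, so $p$ no longer controls the step sizes. We stop the trajectory when it first becomes unstable. The maximum principle shows that all later steps contribute a function too smooth to approximate $1/\lambda$ near $\mu$. The earlier steps can again be counted.

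**Lemma 4.** *Let $\mathcal B\le10^{-6}$. For every momentum-free linear method,*
$$\mathcal V\ge\frac{c\,\kappa}{\mu^2n^2\log^4(2+\kappa/n)}.$$

These lemmas give (3). If $\mathcal B>10^{-6}$, Lemma 1 gives an error of at least $cR^2$. Otherwise (5) gives $\mathcal V\ge1/(12\mu^2n)$, Lemmas 3 and 4 supply $\Gamma$, and the first claim of Lemma 2 supplies the exponential term. A symmetry argument in Appendix B.5 then covers nonlinear estimators.

### 3.2 Proof Outline for Theorem 2.2

Part 1 uses a cycle of about $\sqrt{hL}$ steps that acts like one stable step of length $h$.

**Lemma 5.** *For every $h>0$ there are positive numbers $\alpha_1,\dots,\alpha_k$, with $k\le1+4\sqrt{hL}$ and $\sum_i\alpha_i=h$, such that for all $\lambda\in[0,L]$,*
$$\prod_{j=1}^k(1-\alpha_j\lambda)^2\le\frac1{1+h\lambda},\qquad\Big|\prod_{j>i}(1-\alpha_j\lambda)\Big|\le1\quad\text{for every } i.$$

Repeating the cycle leads to a noise floor of order $\sigma^2h/\mu$, so we need $h$ of order $1/(\mu N)$. Halving the error then takes order $N$ cycles, each of length $O(1+\sqrt{\kappa/N})$. This produces the terms $N+\sqrt{\kappa N}$. Batch sizes proportional to the step sizes give the dependence on $m$.

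## 4 Concluding Remarks

On noisy quadratics, step sizes can replace momentum when the noise is negligible and when it is dominant. In between, no step-size rule can do so, whatever estimator is applied afterwards. Among the methods of Definition 1, reaching the statistical limit $N$ requires a lag of order at least $\kappa/N$. Momentum provides this lag at a fixed batch size. By Theorem 2.2, occasional large batches can provide it too.

Several questions remain open. For signed steps with arbitrary estimators, our bounds differ by the factor $\log^2(2+\kappa/N)$. The bound for lag $m$ is attained throughout its range by mini-batch SGD, while for ASG we match only its threshold for efficiency, up to a logarithm. The lower bounds are worst-case statements in high dimension. Finally, they apply to all smooth strongly convex functions, but the matching SGD schedule is specific to quadratics. For general functions, the advantage of momentum may be larger.

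---

# Appendix

## A Comparison with recent works

### A.1 Comparison with Ganesh et al. (2021)

Ganesh et al. analyze (2) with constant parameters. Their comparison applies when the step size required by the target error is below the stability limit. In our notation this forces $N\gtrsim\kappa$. Table 1 confirms their conclusion in that range, in the minimax sense and for arbitrary schedules. It also shows that this threshold is sharp.

Their proof shows that a small bias forces a large variance, and ours follows the same dichotomy. Their tool is the spectral radius of a fixed iteration matrix, which is unavailable when the parameters vary. They also treat some nonsymmetric matrices and state-dependent noise, which we do not.

### A.2 Comparison with lower bounds for specific methods

Pan et al. (2024) separate SHB from SGD on quadratics, but their SGD lower bound assumes $\alpha_t\le2/L$. Theorem 2.2 shows that longer steps change the answer polynomially. Mohammadi et al. (2022) prove tradeoffs between speed and noise amplification for momentum methods with constant parameters.

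Morwani et al. (2026) and Wang et al. (2026) study batch-size tradeoffs for particular momentum methods. Garg and Dereziński (2026) obtain nearly perfect parallelization with $1-\eta$ of order $1/B$. Their noise models differ from ours. Corollary 2.4 shows that, under additive noise, a factor of $B$ in the critical batch size requires $1-\eta=O(1/B)$, whatever the nonnegative step sizes.

### A.3 Comparison with step-size acceleration

The ordering in Lemma 5 is due to Lebedev and Finogenov (1971). Agarwal et al. (2021) prove bounds on its partial products and deduce stability under additive perturbations. Our upper bound tunes this construction to the noise level, and our lower bound shows that the result is optimal.

For exact gradients, Ma and Zhang (2026) show that predetermined heavy-ball schedules cannot give the last iterate Nesterov's rate on smooth convex functions. Their hard instance is not quadratic. The separation here is caused by noise, and it covers adaptive steps and arbitrary outputs.

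The use of polynomials and rotations in lower bounds goes back to Nemirovski and Yudin (1983). The device in Appendix B.4 of moving zeros onto a ray to bound a minimum modulus is classical (Boas, 1954, Chapter 3).

## B Proof of Theorem 2.1

In Sections B.1–B.4 we have $L=1$ and $\mu=1/\kappa$.

### B.1 Proof of Lemma 1

By (1) and (4),
$$\sum_sw_s(A)(g_s-Ax_s)=\sum_s\Big(w_s(A)+A\sum_{t>s}K_{t,s}w_t(A)\Big)g_s=\sum_sa_sg_s=-\hat x.$$
Since $g_s-Ax_s=\xi_s-Ax^*$, we obtain
$$x^*-\hat x=p(A)x^*+\sum_sw_s(A)\xi_s. \tag{7}$$
This identity is algebraic, so it holds however the weights were chosen.

By Carathéodory's theorem, some finitely supported probability measure $\sum_i\nu_i\delta_{\lambda_i}$ on $[\mu,1]$, with all $\nu_i>0$, has the same moments as $\nu$ up to degree $2n$. It gives the same values of $\mathcal B$ and $\mathcal V$.

Let $A$ have eigenvalue $\lambda_i$ with multiplicity $d_i$, where $d_i/d\to\nu_i$ as $d\to\infty$. Let the projection of $x^*$ onto the $i$th eigenspace have squared norm $R^2\nu_i$.

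Consider the Gram matrix of the projections of $x^*,\xi_0,\dots,\xi_{n-1}$ onto that eigenspace. By the law of large numbers, it converges in probability to $\nu_i\,\mathrm{diag}(R^2,\sigma^2,\dots,\sigma^2)$. For large $d$, with probability at least $0.99$, each of these finitely many matrices dominates half its limit. This event does not depend on the weights. On it, (7) gives
$$\|\hat x-x^*\|^2\ge\frac12\sum_i\nu_i\Big(R^2p(\lambda_i)^2+\sigma^2\sum_sw_s(\lambda_i)^2\Big)=\frac12(R^2\mathcal B+\sigma^2\mathcal V).\qquad\square$$

### B.2 Proof of Lemma 2

Since $p(0)=1$, Lemma 6(a) in Appendix D gives $3\mathcal B\ge\int p^2d\omega_{\mu,1}\ge e^{-5n/\sqrt\kappa}$. If $\mathcal B\le10^{-6}$, this forces $n\ge\sqrt\kappa$, and Lemma 6(b) gives (6).

The atom of $\nu$ at $\mu$ gives $|p(\mu)|\le\sqrt{3\mathcal B}\le\frac12$ and $\sum_sw_s(\mu)^2\le3\mathcal V$. Hence $Y\ge(1-p(\mu))/\mu\ge1/(2\mu)$. Cauchy–Schwarz gives $Y\le\sqrt{3n\mathcal V}$. $\square$

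### B.3 Proof of Lemma 3

Define $r$ by $\sqrt r=400n\mu$. Since $n^2\mu\ge1$, we have $r\ge4\mu$ and $n\sqrt r\ge400$.

**Case 1: lag $m$.** Split $\{0,\dots,n-1\}$ into consecutive windows of length $m$, the last possibly shorter. Let $\bar a_i$ be the sum of $a_s$ over the $i$th window. Unrolling (4) gives
$$p(-r)=1+\sum_{j\ge1}\ \sum_{s_1<\dots<s_j}r^j\,K_{s_2,s_1}\cdots K_{s_j,s_{j-1}}\,a_{s_j}.$$
All terms are nonnegative. Keep only the chains whose indices lie in distinct even-numbered windows. Consecutive indices in such a chain differ by more than $m$, so
$$p(-r)\ge\prod_{i\text{ even}}(1+r\bar a_i/2).$$
The same holds for the odd windows. Using (6) and $\log(1+u/2)\ge0.4\min\{1,u\}$ for $u\ge0$, we get
$$\sum_i\min\{1,r\bar a_i\}\le50n\sqrt r. \tag{8}$$

Call a window *heavy* if $r\bar a_i>1$, and *light* otherwise. By (8), the number $k$ of heavy windows and the total weight $S$ of the light windows satisfy
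$$k\le50n\sqrt r=20000\,\frac{n^2}\kappa,\qquad S\le\frac{50n}{\sqrt r}=\frac1{8\mu}.$$

Since $0\le K_{t,s}\le a_s$, (4) gives $|w_s(\mu)|\le a_s(1+\mu Y)$. By (5), the light windows therefore contribute at most $1/(8\mu)+Y/8\le3Y/8$ to $Y$. By Cauchy–Schwarz, the heavy windows contribute at most $\sqrt{3km\mathcal V}$. Hence
$$\sqrt{3km\mathcal V}\ge Y/2\ge1/(4\mu), \tag{9}$$
which proves the claim.

**Case 2: averaged SGD.** Let $\hat x=\sum_{t=0}^n\pi_tx_t$ for a probability vector $\pi$, and put $P_t(\lambda)=\prod_{s<t}(1-\alpha_s\lambda)$. Then $K_{t,s}=\alpha_s$, $0\le a_s\le\alpha_s$, and
$$p=\sum_t\pi_tP_t,\qquad w_s=\alpha_s\sum_{t>s}\pi_t\prod_{s<j<t}(1-\alpha_j\lambda).$$

Let $\tau\le n$ be the largest index with $\sum_{s<\tau}\min\{1,r\alpha_s\}\le50n\sqrt r$. Since $r\ge4\mu$, every $\alpha\ge0$ satisfies
$$\frac{1+\alpha r}{1+\alpha\mu}\ge1+\tfrac12\min\{1,r\alpha\}.$$
Thus $P_t(-\mu)\le e^{-20n\sqrt r}P_t(-r)$ for all $t>\tau$. We also have the telescoping identity $\mu\sum_{s<t}\alpha_s\prod_{s<j<t}(1+\alpha_j\mu)=P_t(-\mu)-1$. Together with (6) and (5), these give
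$$\sum_{s\ge\tau}|w_s(\mu)|\le\frac1\mu\sum_{t>\tau}\pi_tP_t(-\mu)\le\frac{e^{-20n\sqrt r}\,p(-r)}\mu\le\frac{e^{-10n\sqrt r}}\mu\le\frac Y8.$$

For $s<\tau$, (4) gives $|w_s(\mu)|\le\alpha_s(1+\mu Y)$. Split these indices into heavy and light ones according to whether $r\alpha_s>1$. As in Case 1, there are $k\le20000n^2/\kappa$ heavy indices, and the light ones contribute at most $3Y/8$. So (9) holds with $m=1$. $\square$

### B.4 Proof of Lemma 4

If $\Lambda=\kappa/n$ is bounded by a universal constant, the claim follows from (5). We therefore assume that $\Lambda$ is sufficiently large. We may also assume $\mathcal V\le\Lambda/(\mu^2n)$, since otherwise there is nothing to prove. By Lemma 2,
$$n\mu=\Lambda^{-1},\qquad\mu\le\Lambda^{-2},\qquad\frac1{2\mu}\le Y\le\frac{\sqrt{3\Lambda}}\mu. \tag{10}$$

Let $\ell=\log\Lambda$, so that $J\le C\ell$. With $C_*\ge1$ the constant of Lemma 6(c), define $\rho$ by
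$$\sqrt\rho=8C_*J^2\ell/\Lambda.$$
For large $\Lambda$ we have $\max\{\Lambda^{-2},2J^2\mu\}\le\rho\le1/8$. In particular, the third component of $\nu$ is $\omega_{\mu,J^2\mu}$.

Put $W_t=\sum_{s\ge t}w_s$, so that $W_n=0$ and $p=1-\lambda W_0$. Since $K_{t,s}=\alpha_s$, (4) becomes
$$W_s=W_{s+1}+w_s=a_s+(1-\alpha_s\lambda)W_{s+1}. \tag{11}$$
Evaluating at $\lambda=\mu$ gives
$$|a_s|\le|w_s(\mu)|+|\alpha_s|\,\mu Y. \tag{12}$$

**Step 1: the steps after the first instability.** Define
$$P_t(z)=\prod_{s<t}(1-\alpha_sz),\qquad\tilde P_t(z)=\prod_{s<t}(1-|\alpha_s|z).$$
Let $\tau$ be the least $t\in\{1,\dots,n\}$ such that $|\tilde P_t(r)|\ge e^{10n\sqrt r}$ for some $r\in[\rho,1]$. If there is no such $t$, let $\tau=n$. In either case,
$$|\tilde P_s(r)|<e^{10n\sqrt r}\qquad\text{for all } s<\tau\text{ and } r\in[\rho,1]. \tag{13}$$

We claim that
$$|W_\tau(z)|\le3\Lambda Y\qquad\text{for all complex }|z|\le\rho. \tag{14}$$
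This is trivial if $\tau=n$. Otherwise, take $r$ from the definition of $\tau$ and let $|z|=r$. For every $j$ we have $|1-\alpha_jz|\ge\big|1-|\alpha_j|r\big|$. Together with (13), this gives
$$|P_\tau(z)|\ge e^{10n\sqrt r},\qquad\left|\frac{P_s(z)}{P_\tau(z)}\right|\le\left|\frac{\tilde P_s(r)}{\tilde P_\tau(r)}\right|\le1\quad(s\le\tau).$$
Since $\alpha_szP_s=P_s-P_{s+1}$, it follows that $|\alpha_sP_s(z)/P_\tau(z)|\le2/r$ for $s<\tau$.

Unrolling (11) gives $W_0=\sum_{s<\tau}a_sP_s+P_\tau W_\tau$. By (6), we have $|W_0(z)|=|1-p(z)|/r\le2e^{10n\sqrt r}/r$. Dividing by $P_\tau(z)$ and using (12) and (10), we get
$$|W_\tau(z)|\le\frac2r+Y+\frac{2n\mu}r\,Y\le4Y+Y+2\Lambda Y\le3\Lambda Y.$$
The maximum principle extends this bound from the circle $|z|=r$ to its interior. This proves (14).

**Step 2: counting the earlier steps.** By (13), Lemma 6(c) applies to $\tilde P_{\tau-1}$. Since $\log(1/\rho)\le2\ell$,
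$$\sum_{s<\tau-1}\min\{1,\rho|\alpha_s|\}\le2\sum_{s<\tau-1}\log(1+\rho|\alpha_s|)=2\log\tilde P_{\tau-1}(-\rho)\le4C_*\ell\,n\sqrt\rho.$$

Call an index $s<\tau$ *heavy* if $\rho|\alpha_s|>1$ or $s=\tau-1$, and *light* otherwise. Let $k$ be the number of heavy indices, and let $S=\sum_{s\text{ light}}|\alpha_s|$. The choice of $\rho$ and the bound $n^2\ge\kappa$ give
$$k\le1+4C_*\ell\,n\sqrt\rho\le C\ell^4\,\frac{n^2}\kappa,\qquad S\le\frac{4C_*\ell\,n}{\sqrt\rho}=\frac1{2J^2\mu}. \tag{15}$$

**Step 3: only the heavy steps can approximate $1/\lambda$.** Let
$$G_t(z)=\prod_{s<t,\ s\text{ light}}(1-\alpha_sz).$$
By (15), $|G_t(z)|\le e$ on the disc $|z|\le2J^2\mu$.

Unroll (11) up to time $\tau$, using its first form at heavy indices and its second form at light ones. This gives $W_0=Z+H$, where
$$Z=\sum_{s\text{ heavy}}G_sw_s,\qquad H=\sum_{s\text{ light}}a_sG_s+G_\tau W_\tau.$$
On the same disc, (12), (14) and (15) give
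$$|H|\le e\,(Y+\mu SY+3\Lambda Y)\le10\Lambda Y.$$

Let $H_J$ be the Taylor polynomial of $H$ at $0$ of degree less than $J$. Cauchy's estimates, the bound $2^{-J}\le\Lambda^{-2}$ and (10) show that, on $[\mu,J^2\mu]$,
$$|H-H_J|\le10\Lambda Y\cdot2^{1-J}\le\frac{20\sqrt3}{\mu\sqrt\Lambda}\le\frac1{500\mu}.$$

For the rest of the proof, $\|\cdot\|$ is the norm of $L^2(\omega_{\mu,J^2\mu})$. Lemma 6(a), applied to the polynomial $1-\lambda H_J$ of degree at most $J$, gives
$$\|1/\lambda-H_J\|\ge\frac{e^{-5/2}}{4\mu}\ge\frac1{50\mu}.$$
On the other hand,
$$\frac1\lambda-H_J=\frac p\lambda+Z+(H-H_J),\qquad\Big\|\frac p\lambda\Big\|\le\frac{\sqrt{3\mathcal B}}\mu\le\frac1{500\mu}.$$
Therefore $\|Z\|\ge1/(100\mu)$. Cauchy–Schwarz gives $\|Z\|^2\le3e^2k\mathcal V$. With (15), we conclude that
$$\mathcal V\ge\frac c{\mu^2k}\ge\frac{c'\kappa}{\mu^2n^2\ell^4}.\qquad\square$$

### B.5 Arbitrary estimators

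Let $(A,x^*)$ be the instance of Lemma 1, and let $U$ be a Haar-distributed orthogonal matrix. Run the method on $(UAU^\top,Ux^*)$. Condition on its private randomness and on $g_0,\dots,g_{n-1}$. The queries are then fixed, and they lie in $\mathcal S=\mathrm{span}(g_0,\dots,g_{n-1})$.

The posterior density of $U$ with respect to Haar measure is proportional to
$$\exp\Big(-\frac d{2\sigma^2}\sum_t\big\|g_t-UA(U^\top x_t-x^*)\big\|^2\Big).$$
Let $Q$ act as the identity on $\mathcal S$ and as minus the identity on $\mathcal S^\perp$. Since $Q$ fixes every $x_t$ and $g_t$, the density is unchanged by $U\mapsto QU$. Hence the posterior mean of $Ux^*$ lies in $\mathcal S$.

The posterior mean minimizes the expected squared error, so
$$\mathbb E\|\hat x-Ux^*\|^2\ge\mathbb E\,\mathrm{dist}(Ux^*,\mathcal S)^2.$$
Every point of $\mathcal S$ is an output of the form (1). For each fixed $U$, the squared distance on the right therefore satisfies (3) with probability at least $0.99$. Averaging over $U$ shows that some rotation has the claimed expected error. This completes the proof of Theorem 2.1. $\square$

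### B.6 Proof of Corollaries 2.3 and 2.4

Suppose a method reaches expected error $\epsilon\le cR^2$, where $c$ is small. The exponential term in (3) gives $n\ge c'D$. The minimum in (3) cannot equal $R^2$, so $n\ge c'N(1+\Gamma)$.

Substituting the values of $\Gamma$ gives the lower bounds in Table 1. For the second row we also use $n\ge c'N$, which implies $\log(2+\kappa/n)\le C\log(2+\kappa/N)$. The upper bounds are those of Theorem 2.2.

Batching replaces $\sigma^2$ by $\sigma^2/B$ and $N$ by $N/B$, and the hard instance remains Gaussian. An efficient method makes at most $C_0N/B$ queries. Put $u=\kappa B/N$. The second row of Table 1 gives $\sqrt u\le CC_0\log^2(2+u)$, so $u$ is bounded. The third row gives $u\le CC_0^2m$, where $m\le2/(1-\eta)$. This proves parts 1 and 2 of Corollary 2.4. Part 3 follows from part 2 of Theorem 2.2. $\square$

## C Proof of Theorem 2.2

All three methods run in stages. A stage with target $\epsilon'$ reduces an upper bound on the expected squared error from $2\epsilon'$ to $\epsilon'$. The targets halve until they reach $\epsilon$. Write $N'=\sigma^2/(\mu^2\epsilon')$. Summing over the stages gives $\sum N'=O(N)$ and $\sum\sqrt{N'}=O(\sqrt N)$.

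**Case 1: SGD.** In a given stage, put
$$m'=\min\{m,\lceil4N'\rceil\},\qquad h\mu=\min\{1,\ m'/(4N')\}.$$
Run the cycle of Lemma 5, using a batch of size $\lceil m'\alpha_i/h\rceil\le m$ at step $i$. One cycle uses at most $m'+1+4\sqrt{hL}$ samples.

The averaged noise of step $i$ has second moment at most $\sigma^2h/(m'\alpha_i)$. By the end of the cycle, it has been multiplied by a deterministic matrix of norm at most $\alpha_i$. Martingale differences are orthogonal, so one cycle maps the expected squared error $\Delta$ to at most
$$\frac\Delta{1+h\mu}+\sum_i\alpha_i^2\,\frac{\sigma^2h}{m'\alpha_i}=\frac\Delta{1+h\mu}+\frac{\sigma^2h^2}{m'}.$$
After $\lceil2/(h\mu)\rceil$ cycles, the error is at most
$$\frac{2\epsilon'}4+\frac{2\sigma^2h}{m'\mu}\le\epsilon'.$$

If $h\mu=1$, the stage uses $O(\sqrt\kappa+N')$ samples. Otherwise $m'=m$ and $1/(h\mu)=4N'/m$, so it uses $O(N'+\sqrt{\kappa N'/m})$ samples. There are $O(\log(R^2/\epsilon))$ stages, and summing proves part 1.

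**Case 2: ASG with constant momentum.** This case and the next use standard potential arguments, as in Lan (2012) and Aybat et al. (2019). Translate so that $x^*=0$ and $f(x^*)=0$.

For ASG with step size $\alpha\le1/L$, we have $y_{t+1}=x_t-\alpha g_t$. Let $\mathbb E_t$ denote expectation given the history before $g_t$. Smoothness gives
$$\mathbb E_tf(y_{t+1})\le f(x_t)-\tfrac\alpha2\|\nabla f(x_t)\|^2+\tfrac\alpha2\sigma^2.$$
For any $u$ determined by that history, expand $\|y_{t+1}-u\|^2$ and use convexity to obtain
$$\mathbb E_t\big[2\alpha f(y_{t+1})+\|y_{t+1}-u\|^2\big]\le2\alpha f(u)+\|x_t-u\|^2+2\alpha^2\sigma^2. \tag{16}$$

Put $\delta=1-\eta$, and define
$$v_t=y_t-y_{t-1},\qquad z_t=\delta y_t+\eta v_t,\qquad\Phi_t=4\alpha f(y_t)+\|v_t\|^2+\|z_t\|^2.$$
Add (16) for $u=y_t$ and for $u=\eta y_t$. Since $f(\eta y_t)\le\eta f(y_t)$ and $1-\eta^2\ge\delta$,
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\delta\big(2\alpha f(y_t)+\|v_t\|^2\big)+4\alpha^2\sigma^2.$$
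Strong convexity gives $\|z_t\|^2\le4\delta^2f(y_t)/\mu+2\|v_t\|^2$. Since $\alpha\mu\le\delta^2$, it follows that
$$\Phi_t\le\frac{4\delta^2}{\alpha\mu}\big(2\alpha f(y_t)+\|v_t\|^2\big).$$

With $\Psi_t=2\Phi_t/\delta^2$ and $\gamma=\alpha/\delta$, we therefore have
$$\mathbb E\Psi_{t+1}\le(1-\gamma\mu/4)\,\mathbb E\Psi_t+8\gamma^2\sigma^2,\qquad\|y_t\|^2\le\Psi_t,\qquad\Psi_0\le6\kappa R^2.$$
Choose $\gamma=\min\{1/(\delta L),\ \mu\epsilon'/(64\sigma^2)\}$. Then $\lceil6/(\gamma\mu)\rceil=O(\delta\kappa+N')$ steps reduce the bound on $\mathbb E\Psi$ from $2\epsilon'$ to $\epsilon'$. Lowering $\alpha$ between stages does not increase $\Psi$. Summing over the $O(\log(\kappa R^2/\epsilon))$ stages proves part 2.

**Case 3: restarted ASG.** Start a stage with $y_{-1}=y_0$, and use $\eta_t=(t-1)/(t+2)$ for $t\ge1$. Put
$$\theta_t=\frac2{t+2},\qquad z_0=y_0,\qquad z_{t+1}=y_t+\frac{y_{t+1}-y_t}{\theta_t}.$$
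For $u=(1-\theta_t)y_t$, we have $x_t-u=\theta_tz_t$ and $y_{t+1}-u=\theta_tz_{t+1}$.

Divide (16) by $\theta_t^2$. Since $\theta_0=1$ and $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$, the resulting inequalities telescope to
$$\mathbb Ef(y_k)\le\frac{2\,\mathbb E\|y_0\|^2}{\alpha k^2}+k\alpha\sigma^2.$$
With $\alpha=\min\{1/L,\ \sqrt{\epsilon'}/(\sigma k^{3/2})\}$, the right side is $O(L\epsilon'/k^2+\sigma\sqrt{\epsilon'/k})$. For $k=\lceil C(\sqrt\kappa+N')\rceil$ it is at most $\mu\epsilon'/2$, so $\mathbb E\|y_k\|^2\le\epsilon'$. Summing over the stages proves part 3. $\square$

## D Proof of Auxiliary Lemmas

### D.1 Proof of Lemma 5

Let $I\ge1$ be the least integer with $(4^I-1)/3\ge hL$. Put $L'=(4^I-1)/(3h)\ge L$. With $T_k$ the Chebyshev polynomial of degree $k$, define for $\varphi\in(0,\pi)$
$$F_{j,\varphi}(\lambda)=\frac{T_{2^j}(1-\lambda/L')-\cos\varphi}{1-\cos\varphi}.$$
The identity $T_{2k}=2T_k^2-1$ gives $F_{j,\varphi}=F_{j-1,\varphi/2}\,F_{j-1,\pi-\varphi/2}$. If $\varphi\ge\pi/2$, then $|F_{j,\varphi}|\le1$ on $[0,L']$.

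Define lists of step sizes recursively. The list $(0,\varphi)$ is the single step $1/(L'(1-\cos\varphi))$. The list $(j,\varphi)$ is $(j-1,\varphi/2)$ followed by $(j-1,\pi-\varphi/2)$. The product of $1-\alpha\lambda$ over the list $(j,\varphi)$ is $F_{j,\varphi}$. By induction, every proper suffix of a list is a concatenation of lists whose angles are at least $\pi/2$.

Our cycle is the concatenation of $(j,\pi/2)$ for $j=0,\dots,I-1$. All its suffix products are therefore bounded by $1$ in absolute value. By minimality of $I$, its length is $2^I-1\le1+4\sqrt{hL}$. Its steps add up to
$$-\sum_{j<I}F'_{j,\pi/2}(0)=\sum_{j<I}\frac{4^j}{L'}=h.$$

For $0<\lambda\le L$, write $1-\lambda/L'=\cos\theta$, so that $\sin^2\theta\ge\lambda/L'$. The full product is
$$P=\prod_{j<I}\cos(2^j\theta)=\frac{\sin(2^I\theta)}{2^I\sin\theta}.$$
If $P\ne0$, apply the inequality $4/\sin^2(2u)=1/\sin^2u+1/\cos^2u\ge1/\sin^2u+1$ a total of $I$ times. This gives
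$$P^{-2}\ge1+\frac{4^I-1}3\sin^2\theta\ge1+h\lambda.\qquad\square$$

### D.2 Polynomial inequalities

For $0<4u\le v$, put
$$s=\sqrt{u/v},\qquad q=\frac{1-s}{1+s},\qquad\lambda(\zeta)=\frac{u(1-q\zeta)(1-q/\zeta)}{(1-q)^2}=u-\frac{(v-u)(1-\zeta)^2}{4\zeta}.$$
This map sends the unit circle onto $[u,v]$ and sends $q$ to $0$. Define $\omega_{u,v}$ as the image under $\lambda(\cdot)$ of the Poisson measure
$$\frac{1-q^2}{|1-qe^{i\theta}|^2}\,\frac{d\theta}{2\pi}.$$
The following are standard inequalities of Bernstein–Walsh type, in the form we need.

**Lemma 6.** *Let $p$ be a real polynomial of degree at most $n$.*

*(a) We have*
$$\int p^2\,d\omega_{u,v}\ge e^{-5ns}p(0)^2,\qquad\int\frac{p^2}{\lambda^2}\,d\omega_{u,v}\ge\frac{e^{-5ns}p(0)^2}{16u^2}.$$

*(b) If $v=1$, $n\sqrt u\ge1$ and $\int p^2d\omega_{u,1}\le1$, then $|p(z)|\le e^{10n\sqrt r}$ whenever $r\ge u$ and $|z|\le r$.*

*(c) There is a universal $C_*\ge1$ with the following property. If $0<\rho\le1/8$ and $|p(r)|\le e^{10n\sqrt r}$ on $[\rho,1]$, then $\log|p(-\rho)|\le C_*n\sqrt\rho\,\log(1/\rho)$.*

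*Proof.* The function $Q(\zeta)=\zeta^np(\lambda(\zeta))$ is a polynomial of degree at most $2n$, and $Q(q)=q^np(0)$. Since $s\le1/2$, we have $q\ge e^{-5s/2}$. Subharmonicity of $\log|Q|$ gives
$$\log|p(0)|\le\tfrac52ns+\int\log|p|\,d\omega_{u,v}. \tag{17}$$

(a) On the unit circle, $\lambda=u|1-q\zeta|^2/(1-q)^2$. The function $\log|1-q\zeta|$ is harmonic in the disc, so
$$\int\log\lambda\,d\omega_{u,v}=\log\big(u(1+q)^2\big)\le\log(4u).$$
Both claims now follow from (17) and Jensen's inequality.

(b) The polynomials $1$ and $\zeta^{k-1}(\zeta-q)/\sqrt{1-q^2}$, for $1\le k\le2n$, are orthonormal for the Poisson measure. Expanding $Q$ in this basis and applying Cauchy–Schwarz gives
$$|Q(\zeta)|^2\le1+\frac{2n|\zeta-q|^2}{1-q^2}\qquad(|\zeta|\le1).$$

The two solutions of $\lambda(\zeta)=z$ have product $1$, so we can choose one with $0<|\zeta|\le1$. It satisfies
$$\frac{|1-\zeta|^2}{|\zeta|}=\frac{4|z-u|}{1-u}\le11r.$$
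Hence $|1-\zeta|\le\sqrt{11r}$, and $\log(1/|\zeta|)\le|\zeta|^{-1/2}-|\zeta|^{1/2}\le\sqrt{11r}$.

We also have $1-q\le2\sqrt r$ and $1-q^2\ge\frac{16}9\sqrt u\ge\frac{16}{9n}$. These give $|Q(\zeta)|^2\le1+32n^2r\le e^{12n\sqrt r}$. Therefore
$$|p(z)|=|\zeta|^{-n}|Q(\zeta)|\le e^{(\sqrt{11}+6)n\sqrt r}\le e^{10n\sqrt r}.$$

(c) Since $q\ge1/3$ and $1-q\ge s$, we have $|1-qe^{i\theta}|\ge c(s+|\theta|)$ for $|\theta|\le\pi$. Thus
$$\int\sqrt\lambda\,d\omega_{u,v}=\frac{\sqrt u\,(1+q)}{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{|1-qe^{i\theta}|}\le C\sqrt u\,\log\frac vu.$$
Apply (17) to the polynomial $\lambda\mapsto p(\lambda-\rho)$ on $[u,v]=[2\rho,1+\rho]$. We obtain
$$\log|p(-\rho)|\le\tfrac52n\sqrt{2\rho}+10n\int\sqrt\lambda\,d\omega_{2\rho,1+\rho}\le C_*n\sqrt\rho\,\log(1/\rho).\qquad\square$$
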